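\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\def\cov{\mathop{\rm Cov}\nolimits}
\def\var{\mathop{\rm Var}\nolimits}
\def\RSS{\mathrm{RSS}}
\def\A{\mathcal{A}}
\def\W{\mathcal{W}}
\def\rad{\mathfrak{r}}

\begin{document}

\begin{center}
{\Large \bf The critical screening size for monotone additive models with ultra-high dimensional Gaussian covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two-step procedures for additive models commonly keep $d=[n/\log n]$ of $p$ covariates and then fit them on the same data. We find the exact limit of such a procedure. Its first step is correlation rank screening, and its second is unpenalized least squares with components that are monotone in the screened directions. The covariates are Gaussian, with eigenvalues bounded away from zero and infinity. A fixed number of them are active, and these are marginally visible and independent of the rest. The error is continuous, the response has finite variance, $p\ge n$ and $\log p=n^{a+o(1)}$ with $a<1$. The mean squared residual is then asymptotically $(1-\tau)_+R$, where $\tau=\lim d\log(n/\log p)/n$ and $R$ is a population risk in which the rank of the response acts as an extra predictor. Hence, when $R$ stays positive, the critical size is $n/\log(n/\log p)$. Below this size we identify the limits of the fitted active components, and show that a linear effect can converge to a nonlinear one. If a correct monotone model is instead chosen independently of the sample, its in-sample error is asymptotically $\sigma^2\min(1,d\log n/n)$. This holds for every Gaussian copula with such eigenvalues, even when active and inactive covariates are dependent.
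\end{abstract}

\section{Introduction}
When the number $p$ of covariates is far larger than the sample size $n$, the additive model
\begin{equation}\label{model}
Y=c+\sum_{j=1}^p f_j(X_j)+\varepsilon
\end{equation}
is usually fitted in two steps. A marginal utility reduces the covariates to a list of size $d$, and a joint model is then estimated on that list. Fan and Lv (2008) introduced this strategy for linear models and suggested $d=[n/\log n]$. Fan et al. (2011) carried it over to (\ref{model}). Zhang et al. (2017) ranked the covariates by their covariance with $G(Y)$, where $G$ is the distribution function of $Y$. Kazemi et al. (2017), whose paper is our starting point, combined the last two utilities. They kept $[n/\log n]$ covariates and used the same data to decide which components are linear.

A sure screening theorem says that the list contains the active covariates. It does not say how long a list the second step can carry, or what the inactive covariates on the list do to the fitted components. We study these questions when the second step is additive isotonic regression (Bacchetti, 1989). This nonparametric fit has no knots or penalties, so $d$ is the only tuning parameter of the whole procedure.

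For fixed $d$, Mammen and Yu (2007) proved an oracle property of this estimator. Han and Wellner (2018) gave oracle inequalities for a monotone component of an additive model under weak moment conditions. Lattice designs are treated by Guntuboyina and Sen (2018) and Ren (2026). Fang and Meinshausen (2012) observed that the least squares problem degenerates when there are many covariates, and added a penalty. None of these works locates the point of degeneration.

That screening and fitting on the same data inflates the fit has been known since Freedman (1983). Fan et al. (2012) and Chen et al. (2018) showed how it biases variance estimates in linear and additive models, and Fan et al. (2018) found the law of the maximal spurious correlation. These results concern fits in linear spaces of known dimension. For cones, Amelunxen et al. (2014) showed that the statistical dimension locates the phase transition under a Gaussian design matrix. Oymak and Tropp (2018) extended this to independent entries, and Montanari and Saeed (2022) proved universality for features with sub-Gaussian, asymptotically normal projections on a compact parameter set. Our features are sparse, dependent indicators, the parameter set is unbounded, and the columns have been selected by looking at the response.

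In this paper, we obtain the limit of the two-step fit for Gaussian covariates, under conditions C1--C4 below. Screening has two effects. First, the retained noise covariates jointly supply a noisy copy of $G(Y)$, which biases the active components. Second, each of them uses about $\log(n/\log p)$ degrees of freedom. When the population risk stays positive, the size $n/\log n$ is therefore exactly critical if $\log p=n^{o(1)}$, and the critical size is larger by the factor $1/(1-a)$ if $\log p=n^a$. We know of no earlier limit of this kind for dependent covariates, or for covariates screened on the same data.

Section 2 describes the procedure and states the main theorem. Section 3 treats a list that is chosen independently of the sample. Two examples are worked out in Section 4, and the proofs are in the Appendix.

\section{Screening Procedure}
Let $(X_i,Y_i)$, $1\le i\le n$, be a random sample, and put $g=\sqrt{12}\{G(Y)-1/2\}$. Let $\hat g_1,\dots,\hat g_n$ be the ranks of the responses, standardized so that $\sum_i\hat g_i=0$ and $\sum_i\hat g_i^2=n$. The centred version of the statistic of Zhang et al. (2017) is
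\[
T_j=\frac1n\sum_{i=1}^nX_{ij}\hat g_i .
\]
Let $\hat\A$ contain the $d$ indices with the largest $|T_j|$. The second step computes
\begin{equation}\label{rss}
\RSS=\min\sum_{i=1}^n\Big\{Y_i-c-\sum_{j\in\hat\A}f_j(X_{ij})\Big\}^2,
\end{equation}
where $f_j$ is nondecreasing if $T_j>0$ and nonincreasing otherwise. We write $\hat f=\hat c+\sum_j\hat f_j$ for any minimizer. The conditions are as follows.

\medskip
C1. $X$ is centred Gaussian with unit variances, and the eigenvalues of its covariance matrix lie in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$.

\smallskip
C2. $Y=\mu(X_\A)+\varepsilon$ with $E\mu(X_\A)^2<\infty$. The error is independent of $X$ and has a continuous distribution, mean zero and variance $\sigma^2<\infty$. The set $\A$, the function $\mu$ and the laws of $X_\A$ and $\varepsilon$ do not depend on $n$.

\smallskip
C3. $X_\A$ is independent of the other covariates, and $\cov(X_j,G(Y))\ne0$ for $j\in\A$.

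\smallskip
C4. $p\ge n$, $d\ge|\A|$, $(\log\log p)/\log n\to a\in[0,1)$, and
\[
\frac dn\log\frac{n}{\log p}\to\tau\in[0,\infty).
\]

Let $I=\hat\A\setminus\A$ and $m=(|T_j|)_{j\in I}$. Let $\Sigma_I$ be the population covariance matrix of these covariates, with rows and columns multiplied by the signs of the $T_j$. The strength of the selection effect is
\[
\rho_n=\min\{x^T\Sigma_I^{-1}x:\ x\ge m\text{ coordinatewise}\}.
\]
It lies between $\|m\|^2/\Lambda$ and $\|m\|^2/\lambda$, and equals $\sum_{j\in I}T_j^2$ for independent covariates. Let $\mathcal F$ be the class of functions $c+\sum_{j\in\A}f_j$ in which $f_j$ is monotone in the direction of $\cov(X_j,G(Y))$. For $\rho\in[0,\infty]$ define
\begin{equation}\label{R}
R(\rho)=\min_{f\in\mathcal F,\ b\ge0}\Big[E\{Y-f(X_\A)-bg\}^2+\frac{b^2}{\rho}\Big],
\end{equation}
where $b=0$ if $\rho=0$. The Appendix shows that the minimizer $(f^*,b^*)$ exists and is unique up to null sets.

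\medskip
\textbf{Theorem 1}. Suppose that C1--C4 hold.

(i) The mean squared residual satisfies
\[
\frac{\RSS}{n}=(1-\tau)_+\,R(\rho_n)+o_P(1).
\]

(ii) Suppose also that $\tau<1$ and $\rho_n\to\rho\in[0,\infty]$ in probability. Then, for $j\in\A$ and any continuity points $x,x'$ of $f_j^*$,
\[
\hat f_j(x)-\hat f_j(x')\to f_j^*(x)-f_j^*(x')\quad\text{in probability.}
\]

The term $\log(n/\log p)$ has a simple explanation. A monotone component gains half a degree of freedom per unit of $\log k$ from its jumps near the $k$th largest observation, and likewise near the $k$th smallest. After screening, every such jump also moves the fit in the direction of $g$. These moves have the same sign and cannot cancel. This suppresses the jumps with $k\gg n/\log p$, and the remaining ones act like Gaussian noise features.

\section{Sample Splitting}
If the list and the directions are chosen on an independent sample, we may condition on them. The next result covers this case. It does not need C3.

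\medskip
\textbf{Theorem 2}. Compute (\ref{rss}) with a nonrandom list of $d$ covariates and nonrandom directions. Suppose that these covariates are strictly increasing transforms of the coordinates of a vector satisfying C1. Suppose that C2 holds, that the list contains $\A$, and that $\mu$ is additive and monotone in the given directions. If $d\log n/n\to\tau\in[0,\infty)$, then in probability
\[
\frac{\RSS}{n}\to(1-\tau)_+\sigma^2,\qquad
\frac1n\sum_{i=1}^n\{\hat f(X_i)-\mu(X_{i\A})\}^2\to\min(\tau,1)\,\sigma^2 .
\]

Thus the fit is consistent in sample exactly when $\tau=0$. The limits do not depend on the correlations. For instance, the correlations $0.8^{|j-k|}$ used by Kazemi et al. (2017) satisfy C1 with $\lambda=1/9$ and $\Lambda=9$.

\section{Examples}
\textbf{Example 1.} Let $\A$ be empty, so that $Y$ is pure noise, and let $\kappa$ be the correlation of $Y$ and $G(Y)$. Minimizing over $b$ in (\ref{R}) gives
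\[
\frac{\RSS}{n\sigma^2}=(1-\tau)_+\Big(1-\kappa^2\frac{\rho_n}{1+\rho_n}\Big)+o_P(1).
\]
For normal errors, $\kappa^2=3/\pi$. If $\log p\asymp n^a$ with $a>0$ and $d=[n/\log n]$, then $\tau=1-a$, and $\rho_n\to\infty$ by (\ref{m}) below. The unexplained fraction of the variance tends to $a(1-3/\pi)$. Although no covariate is related to $Y$, the fit explains more than $95\%$ of its variance.

\medskip
\textbf{Example 2.} Let $Y=\beta_1X_1+\varepsilon$ with $\beta_1>0$, and let $\tau<1$ and $\rho>0$. Since $\cov(\varepsilon,g)>0$, a small $b>0$ gives a value below $\sigma^2$ in (\ref{R}). Hence $b^*>0$. The limit $f^*$ is the $L_2$ projection of $\beta_1x-b^*\psi(x)$ on the nondecreasing functions, where $\psi(x)=E(g\mid X_1=x)$ is bounded and strictly increasing.

This limit is not affine. If it were affine with positive slope, all small smooth compactly supported perturbations would be admissible, which would force $\psi$ to be affine. If it were constant, adding a jump far in the right tail would improve it. So the fitted component of a linear model converges to a nonlinear function.

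\section*{Discussion}
We found the first-order limit of rank screening followed by a monotone additive fit. The limit shows when the rule $d=[n/\log n]$ is critical, and shows that reusing the data can turn a linear component into a nonlinear one.

The results are asymptotic and give no rate. For $\tau\ge1$ we prove that $\RSS=o_P(n)$, and not that the data are interpolated exactly. We have not treated the spline-based utility or the doubly penalized second step of Kazemi et al. (2017). Designs with unbounded eigenvalues also remain open, as does Theorem 1 without the independence in C3.

\section*{Appendix}
We write w.h.p.\ for ``with probability tending to one'', $P_n$ for the empirical mean, and $[x]_B$ for $x$ clipped to $[-B,B]$. Constants $c,C$ do not depend on $n$. Note that $d=O(n/\log n)$, and that we may assume $\lambda\le1/2$. With independent random signs $e_i$, the Rademacher complexity of a class is $\rad=E\sup_\varphi|n^{-1}\sum_ie_i\varphi(X_i,Y_i)|$. Symmetrization and contraction give $E\sup P_n|\varphi|\le\sup E|\varphi|+4\rad$.

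We use the following known results. In them $\Gamma$ is a $k\times N$ standard Gaussian matrix, $h$ and $h'$ are independent standard Gaussian vectors, and $\omega(D)=E\sup_{x\in D}\langle h,x\rangle$ is the Gaussian width.

\begin{itemize}
\item[T1.] If $\xi$ is Gaussian with unit variances and covariance matrix of norm at most $\Lambda$, then $E\prod_j\varphi_j(\xi_j)\le\prod_j\{E\varphi_j(\xi_j)^\Lambda\}^{1/\Lambda}$ for $\varphi_j\ge0$ (Chen et al., 2015). A second-order expansion gives $\var\sum_j\varphi_j(\xi_j)\le\Lambda\sum_j\var\varphi_j(\xi_j)$ for real $\varphi_j$.
\item[T2.] If $\xi$ and $W$ are jointly normal scalars with squared correlation $1-\lambda$, then $\|E\{\varphi(\xi)|W\}\|_2\le\|\varphi(\xi)\|_{2-\lambda}$ (Nelson, 1973). Also $\var E\{\varphi(\xi)|W\}\le(1-\lambda)\var\varphi(\xi)$.
\item[T3.] For a subset $D$ of the unit sphere, $\inf_{x\in D}\|\Gamma x\|\ge\sqrt{k-1}-\omega(D)-t$ with probability at least $1-e^{-t^2/2}$ (Gordon, 1988).
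\item[T4.] For compact convex $\Theta$ and fixed $V$ (Thrampoulidis et al., 2015),
\[
P\big(\min_{u\in\Theta}\|V-\Gamma u\|>t\big)\le2P\big\{\min_{u\in\Theta}\big(\|V+\|u\|h'\|-\langle h,u\rangle\big)_+\ge t\big\}.
\]
\item[T5.] The projection of $h$ on the cone $\{0\le x_1\le\dots\le x_k\}$ has expected squared norm $\frac12\sum_{i\le k}1/i$ (Amelunxen et al., 2014; Soloff et al., 2019).
\item[T6.] If $N$ vectors in $[-B,B]^n$ are at mutual distance at least $t$, then the expected maximum of $\sum_ie_ix_i$ over them is at least $c\min(t\sqrt{\log N},t^2/B)$ (Talagrand, 2021, Chapter 6).
\end{itemize}

\textbf{The minimizer in (\ref{R}).} Suppose that $f_k\in\mathcal F$ and that $f_k(X_\A)$ is tight. Every orthant has positive probability, so monotonicity makes $f_k$ bounded at each point. By Helly's theorem, a subsequence converges pointwise to a member of $\mathcal F$.

Let $g'$ be obtained from $g$ by resampling $\varepsilon$. Then $g\ne g'$ almost surely, because $\varepsilon$ is continuous and $Y$ almost surely avoids the intervals on which $G$ is constant. Hence $E\var(g|X_\A)>0$, and $b$ is bounded along a minimizing sequence. Fatou's lemma now gives existence. Strict convexity determines $f^*+b^*g$, and thus $b^*$ and $f^*$. Since $X_\A$ has a positive density, the $f_j^*$ are determined almost everywhere up to constants. The minimum over $f$ of the expectation in (\ref{R}) is continuous and coercive in $b$, so $R$ is continuous on $[0,\infty]$.

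\subsection*{A reference model}
We first analyse a model with independent rows. Let $\xi\in\mathbb R^d$ satisfy C1, let $Y=\mu(\xi_\A)+\varepsilon$ as in C2, and put
\[
X=\xi+gm,
\]
where $m\ge0$ is nonrandom and vanishes on $\A$. All directions are taken to be increasing. There are two cases.

\emph{Case I.} C3 holds for $\xi$, C4 holds, and $\rho_n\to\rho$. Moreover
\begin{equation}\label{m}
\max_jm_j\le2\sqrt{\log p/n},\qquad\text{and}\qquad\min_{j\notin\A}m_j\ge\sqrt{\log p/n}\quad\text{if }a>0 .
\end{equation}
We put $R_*=R(\rho)$.

\emph{Case II.} This is the setting of Theorem 2. We put $m=0$, $g=0$, $p=n$, $a=0$ and $R_*=\sigma^2$.

Write $\xi=W+\sqrt\lambda\,\zeta$, where $W$ and $\zeta$ are independent Gaussian vectors and $\zeta$ is standard. Given $\W=\sigma(W,\xi_\A,\varepsilon)$, the $X_j$ with $j\notin\A$ are independent. In both cases $(W_j,\zeta_j)_{j\notin\A}$ is independent of $g$, and T1 applies to $W$ with the constant $2\Lambda$.

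Let $q(x)=1-\Phi(|x|)$, where $\Phi$ is the standard normal distribution function. Put
\[
k_n=\lceil\sqrt{\log n}\,\rceil,\qquad\alpha=\frac1{\log p\,(\log n)^8},
\]
so that $d\log(n\alpha)/n\to\tau$. Define $x_n>0$ by $q(x_n)=k_n/n$. We call $f=c+\sum_jf_j$ \emph{admissible} if each $f_j$ is nondecreasing, $f_j(0)=0$ and $f_j(x)=f_j([x]_{x_n})$. Only $O_P(dk_n)=o_P(n)$ rows have a covariate outside $[-x_n,x_n]$. For a bounded loss it is therefore enough to consider admissible functions.

An admissible component is a mixture of \emph{steps},
\[
f_j(x)=\int_0^\infty\big[1\{f_j(x)>y\}-1\{f_j(x)<-y\}\big]\,dy .
\]
Each step has a \emph{level} $y$ and a \emph{mass} $q\in[k_n/n,1/2]$, which is the normal probability of its support. Keeping only some of the steps gives a \emph{part} of $f$, which is again admissible. The part $f^{(1)}$ consists of the steps of level at most one. Put
\[
\|f\|^2=\sum_{j\notin\A}Ef_j(\xi_j)^2,\qquad b(f)=\sum_jm_jE\,\xi_jf_j(\xi_j),\qquad
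\bar f=\sum_{j\notin\A}\{f_j(X_j)-Ef_j(X_j)\}.
\]

Let $|t|\sqrt{\log n}=o(1)$. Shifting $\xi_j$ by $t$ multiplies the law of $[\xi_j]_{x_n}$ by a density $1+O(|t|\sqrt{\log n})$. Also, as one checks for a single step,
\begin{equation}\label{shift}
\frac{d}{dt}Ef_j(\xi_j+t)=\{1+o(1)\}E\,\xi_jf_j(\xi_j).
\end{equation}
Both facts apply to $t=gm_j$. With T1, they give
\begin{equation}\label{varb}
E\bar f^{\,2}\le C\{\|f\|^2+b(f)^2\}.
\end{equation}

Let $\mathcal B$ be the class of admissible $f$ with $E\min\{f(X)^2,1\}\le1/100$. The first lemma shows that the components of such a function cannot be large and cancel.

\medskip
\textbf{Lemma 1}. For $f\in\mathcal B$ we have $\|f^{(1)}\|+b(f^{(1)})\le C$.

\smallskip
\textbf{Proof:} Obtain $X'$ by resampling the $\zeta_j$, $j\notin\A$, and let $D_j=f_j(X_j)-f_j(X_j')$. With probability at least $0.84$ we have $E[\min\{(\sum_jD_j)^2,1\}|\W]\le1/4$. On this event $\prod_jE(\cos tD_j|\W)\ge1/2$ for $t\in[0,1]$. Each factor lies in $[0,1]$, so $\sum_jE(1-\cos tD_j|\W)\le\log2$. Integration over $t$ shows that $S=\sum_jE\{\min(D_j^2,1)|\W\}\le C$ on the event.

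By T1, $\var(S|g)\le2\Lambda E(S|g)$. Chebyshev's inequality therefore gives $E(S|g)\le C$ for some value of $g$. By T2, $E(S|g)\ge(\lambda/2)\sum_{j\notin\A}\var\{f_j^{(1)}(X_j)|g\}$. This is at least $c\|f^{(1)}\|^2$, since $f_j(X_j)$ is nonnegative with probability at least $1/3$ and nonpositive with probability at least $1/3$.

For $b(f^{(1)})$ we need only consider Case I. Resample $\varepsilon$, and choose $c>0$ with $P(|g-g'|>c)\ge0.9$. With probability at least $0.98$, the value $f(X)$ changes by at most $2$. All components move in the same direction, so the size of the change is at least
\[
\sum_j\big|f_j^{(1)}(\xi_j+gm_j)-f_j^{(1)}(\xi_j+g'm_j)\big|.
\]
Given $(g,g')$, this sum has mean $\{1+o(1)\}|g-g'|\,b(f^{(1)})$ by (\ref{shift}). By T1, its variance is at most $2\Lambda$ times its mean. Chebyshev's inequality completes the proof. \hfill$\square$

\subsection*{Complexity bounds}
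Fix $\delta\in(0,1)$. Form a grid of masses $k/n$, starting from $k=k_n$ and passing from $k$ to $\lfloor(1+\delta)k\rfloor$. It has $O(\log n)$ points. Let $f^\delta$ be obtained from $f$ by rounding the mass of every step down to this grid.

\medskip
\textbf{Lemma 2}. Consider classes of functions $\bar f$ with $f$ admissible.

(i) If $\|f\|\le r$ and all masses lie in $[q_1,q_2]$, then $\rad\le Cr\{d\log(2q_2/q_1)/n\}^{1/2}$.

(ii) If $\|f\|\le r$, then $\|f-f^\delta\|^2\le\delta r^2$, and the differences $\bar f-\overline{f^\delta}$ have $\rad\le Cr\{\delta^{1/4}+o(1)\}$.

(iii) If $\sum_{j\notin\A}E|f_j(\xi_j)|\le r$ and all masses are at least $q_1\ge\log n/n$, then $\rad\le Cr\{\log n/(nq_1)\}^{1/2}$.

Bounds (i) and (ii) also hold for $n^{-1/2}$ times the Gaussian width in the norm $\|\cdot\|$. In that version (i) holds for masses down to $1/n$.

\smallskip
\textbf{Proof:} Fix a covariate and a side of the origin. Let $Z(q)$ be $n^{-1/2}$ times the Rademacher sum of the centred step of mass $q$. Apply Doob's inequality given the data. It shows that the oscillation of $Z$ over an interval of length $\Delta$ has fourth moment at most $C(\Delta^2+\Delta/n)$. For the Gaussian width, $Z$ is a Brownian motion and the same bound holds.

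Group the steps by covariate, side and dyadic range $(q_\nu,2q_\nu]$ of mass. Let $H_\nu$ be the total height of the steps in group $\nu$. Steps have nonnegative inner products, so
\[
\sum_\nu H_\nu^2q_\nu\le\|f\|^2,\qquad\sum_\nu H_\nu q_\nu\le\sum_{j\notin\A}E|f_j(\xi_j)|.
\]
The Rademacher mean of $\bar f$ is at most $n^{-1/2}\sum_\nu H_\nu Z_\nu$ in absolute value, where $Z_\nu$ is the supremum of $|Z|$ over the group. Since $EZ_\nu^2\le Cq_\nu$, the Cauchy--Schwarz inequality gives (i).

For (ii), replace $Z_\nu$ by the largest oscillation over a grid cell that meets the group. Summing over the cells bounds its fourth moment by $Cq_\nu^2(\delta+1/k_n)$. Further, $f_j^\delta$ lies between $0$ and $f_j$, and $\|f^\delta\|^2\ge(1-\delta)\|f\|^2$. This gives the bound on the norm.

For (iii), Chernoff's bound on the number of observations in each range, followed by the maximal form of Hoeffding's inequality, gives $E\max_\nu Z_\nu/\sqrt{q_\nu}\le C\sqrt{\log n}$. \hfill$\square$

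\medskip
Put $L=(\log\log n)^3$ and $\Delta_n=L^{-2}(\log n)^{-1/2}$. Let $\mathcal L$ be the class of admissible $f$ with $\sum_{j=1}^dp_j\le L$, where $p_j=P\{f_j(\xi_j)\ne0\}$. The values of these functions are not restricted.

\medskip
\textbf{Lemma 3}. Uniformly in $f\in\mathcal L$ and $t\in\mathbb R$,
\begin{equation}\label{br}
P\{f(\xi-2\Delta_n\mathbf 1)\le t<f(\xi+2\Delta_n\mathbf 1)\}\le C/L .
\end{equation}
For each fixed $B$, the class $\{[f(X)]_B:f\in\mathcal L\}$ has $\rad\to0$.

\smallskip
\textbf{Proof:} By monotonicity, the probability in (\ref{br}) is a difference of two distribution functions. Given $W$, it is at most the sum over $j$ of the total variation distances between the laws of $f_j(\xi_j-2\Delta_n)$ and $f_j(\xi_j+2\Delta_n)$. Each distance is at most the $L_1$ distance of two normal densities over the set $\{f_j\ne0\}$. Its expectation is therefore at most
\[
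\lambda^{-1/2}\int_{-2\Delta_n}^{2\Delta_n}E\big[|\zeta_j|\,1\{f_j(\xi_j+s)\ne0\}\big]\,ds\le C\Delta_np_j\sqrt{\log n},
\]
where we used that $p_j=0$ or $p_j\ge1/n$. This proves (\ref{br}).

Put $f_j^-(x)=f_j(\Delta_n\lfloor x/\Delta_n\rfloor-\Delta_n)$ and $f_j^+(x)=f_j(\Delta_n\lceil x/\Delta_n\rceil+\Delta_n)$. Since $|X_j-\xi_j|\le\Delta_n$,
\[
f(\xi-2\Delta_n\mathbf 1)\le f^-(\xi)\le f(X)\le f^+(\xi)\le f(\xi+2\Delta_n\mathbf 1).
\]
For $0\le x\le x_n$ we have $\log\{q(x)/q(x_n)\}\ge x_n(x_n-x)/2$. So the jumps of $f_j^\pm$ lie in two runs of $O\{L^2\log(2+np_j)\}$ consecutive multiples of $\Delta_n$, ending near $\pm x_n$. By concavity, $f^\pm$ lies in a linear space of dimension $O\{L^2d\log(2+nL/d)\}=o(n)$. There are at most $(CL^2\log n)^{2d}=e^{o(n)}$ such spaces.

The sets $\{f^\pm>t\}$ thus have growth function $e^{o(n)}$ on $n$ points. By the Vapnik--Chervonenkis bound they have $\rad\to0$, and their empirical probabilities converge uniformly. With (\ref{br}), the sets $\{f(X)>t\}$ also have $\rad\to0$. Integration over $t\in[-B,B]$ finishes the proof. \hfill$\square$

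\subsection*{Gaussian replacement of the extreme steps}
Call $u=(u_j)_{j\notin\A}$ \emph{extreme} if each $u_j$ is a function of $[x]_{x_n}$ that vanishes where $q(x)>\alpha$. Monotonicity is not required here. We identify $u$ with a vector of Euclidean length $\|u\|$.

\medskip
\textbf{Lemma 4}. For extreme $u$ we have $E\bar u^2\le C\|u\|^2$. Suppose further that $\|u\|=O(1)$ and $\max_j\sup|u_j|\to0$. Let $V=V_0+\sum_{j\notin\A}v_j(X_j)$, where $V_0$ is $\W$-measurable and
\begin{equation}\label{cross}
\sum_jE\min\{v_j(X_j)^2,1\}=O(1),\qquad\sum_jE\big[\min\{|v_j(X_j)|,1\}\,|u_j(X_j)|\big]\to0 .
\end{equation}
Then $Ee^{|\bar u|}=O(1)$ and, for each fixed $t$,
\begin{equation}\label{fac}
Ee^{itV+i\bar u}-e^{-\|u\|^2/2}Ee^{itV}\to0 .
\end{equation}

\textbf{Proof:} For any extreme $u$, apply T2 given $g$, and then H\"older's inequality on a set of probability $O(\alpha)$. This gives
\begin{equation}\label{d1}
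\sum_jE\big[E\{u_j(X_j)|\W\}^2\big]=o(1)\|u\|^2 .
\end{equation}
The shift $gm$ changes $\sum_jEu_j(\xi_j)$ by at most
\[
C\max_jm_j\sqrt{\log n}\sum_jE|u_j(\xi_j)|\le C\max_jm_j\sqrt{d\alpha\log n}\,\|u\|=o(1)\|u\| .
\]
Together with T1 and (\ref{d1}), this yields
\begin{equation}\label{d2}
E\Big[\sum_jE\{u_j(X_j)|\W\}-\sum_jEu_j(\xi_j)\Big]^2=o(1)\|u\|^2 .
\end{equation}
The bound on $E\bar u^2$ follows. The exponential moment follows from T1 given $g$, because the $u_j$ are uniformly small.

Now apply (\ref{d2}) to both $(u_j)$ and $(u_j^2)$, and use (\ref{d1}). Given $\W$, the variable $\bar u$ has mean $o_P(1)$ and variance $\|u\|^2+o_P(1)$. Lindeberg's theorem gives $E(e^{i\bar u}|\W)=e^{-\|u\|^2/2}+o_P(1)$.

By conditional independence, $E(e^{itV+i\bar u}|\W)$ differs from $E(e^{itV}|\W)E(e^{i\bar u}|\W)$ by at most
\[
\sum_j\big\{E(|a_ju_j|\,|\W)+E(|a_j|\,|\W)E(|u_j|\,|\W)\big\},\qquad a_j=e^{itv_j}-1 .
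\]
The first terms have total expectation $o(1)$ by (\ref{cross}). So do the second, by the Cauchy--Schwarz inequality, (\ref{cross}) and (\ref{d1}) applied to $(|u_j|)$. \hfill$\square$

\medskip
For $M>0$ fix a smooth even function $\ell_M$ that is constant outside a compact set and satisfies $\min(x^2,M)\le\ell_M(x)\le\min(x^2,2M)$. The next proof adapts the interpolation argument of Montanari and Saeed (2022).

\medskip
\textbf{Lemma 5}. Let $U$ be a finite set of extreme vectors with $\log|U|=O(n)$, on which $\|u\|=O(1)$ and $\max_j\sup|u_j|\to0$ uniformly. Let $V$ be a function of one row. Suppose that (\ref{fac}) holds uniformly for linear combinations, with fixed coefficients, of any fixed number of members of $U$. Let $\ell=\ell_M$, or let $\ell(x)=x^2$ and $V$ be uniformly bounded. If $\Gamma$ is a standard Gaussian matrix independent of the data, then
\[
E\min_{u\in U}P_n\ell(V-\bar u)-E\min_{u\in U}\frac1n\sum_{i=1}^n\ell\{V_i-(\Gamma u)_i\}\to0 .
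\]

\textbf{Proof:} For $0\le s\le\pi/2$ put $y_i(u)=\bar u(X_i)\sin s+(\Gamma u)_i\cos s$. For fixed $\beta>0$ let
\[
F(s)=-\frac1{\beta n}E\log\sum_{u\in U}\exp\Big[-\beta\sum_i\ell\{V_i-y_i(u)\}\Big].
\]
The two expectations in the lemma are within $C/\beta$ of $F(\pi/2)$ and $F(0)$. It is enough to show that $F'(s)\to0$ boundedly. By symmetry of the rows,
\[
F'(s)=-E\frac{\langle\dot y\,\ell'e^{-\beta\ell}\rangle}{\langle e^{-\beta\ell}\rangle}.
\]
Here $\dot y=\partial y_1(u)/\partial s$, and $\ell,\ell'$ are evaluated at $V_1-y_1(u)$. The brackets average $u$ over the Gibbs measure formed from rows $2,\dots,n$, which is independent of row $1$.

The ratio is bounded in $L_2$, and its denominator is bounded away from zero in probability. This is clear for $\ell_M$. For the square loss, Jensen's inequality shows that the denominator is at least $e^{-\beta\langle\ell\rangle}$. Under the measure tilted by $e^{-\beta\ell}$, the mean of $\ell$ is at most $\langle\ell\rangle$. By concavity of $\log^2(e+x)$, the tilted mean of $\dot y^2$ is at most $C(1+\beta\langle\ell\rangle+\log\langle e^{|\dot y|}\rangle)^2$. The claim follows from the Cauchy--Schwarz inequality and the exponential moments in Lemma 4.

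Now replace $\bar u(X_1)$ by $h^Tu$, with $h$ a new Gaussian vector. The process $\dot y$ becomes centred and independent of $(V_1,y_1)$, so the ratio has mean zero. It remains to show that the replacement does not change the limit laws of the pair formed by the numerator and the denominator.

A mixed moment of this pair is an average, over finitely many independent draws of $u$, of an expectation over row $1$. Each of $e^{-\beta\ell}$ and $\ell'e^{-\beta\ell}$ is a constant plus the Fourier transform of an integrable function. By (\ref{fac}), the exponential moments and dominated convergence, the replacement changes each mixed moment by $o(1)$. The denominator is bounded and the numerator has a bounded exponential moment, so the moments determine the limit laws. \hfill$\square$

\subsection*{The lower bound in the reference model}
We separate large and small jumps, as in the classical theory of infinitely divisible laws. Put $\eta_l=2^{-3^l}$ and $\alpha_l=\alpha(\log n)^{-l}$. Let $J\to\infty$ so slowly that $1/\eta_{2J}\le\log\log n$. For $f\in\mathcal B$ and $J\le l<2J$, split the steps into four parts:
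\begin{itemize}
\item the large part, with all steps of active covariates and all steps of level above $\eta_l$;
\item the central part $w$, with the remaining steps of mass at least $\alpha_l$;
\item the extreme part $u$, with the remaining steps of level at most $\eta_{l+1}$ and mass below $\alpha_{l+1}$;
\item the buffer $z$, with all other steps.
\end{itemize}
A step lies in the buffer for at most two values of $l$. By Lemma 1 we can choose $l$, depending on $f$, so that $\|z\|^2+b(z)\le C/J$. For $s\ge1$ define
\[
V=Y/s-f(X)+\bar u+\bar z .
\]
Let $\mathcal V_l$ be the class of these $V$ with a given index $l$. Let $U_l$ be the class of the corresponding $u$ and their roundings $u^\delta$.

\medskip
\textbf{Lemma 6}. Let $\tau<1$ and $K,\gamma>0$. There is an $M$ such that, w.h.p., for all $f\in\mathcal B$ and $s\ge1$,
\[
P_n\ell_M(Y/s-f)\ge\Psi(V,u)-\gamma,
\]
where
\[
\Psi(V,u)=\Big[\big\{E\min(V^2,K)+\|u\|^2\big\}^{1/2}-\sqrt\tau\,\|u\|\Big]^2 .
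\]

\textbf{Proof:} \emph{Step 1: reduction to finite sets.} By (\ref{varb}) and Lemma 2(i), $\sup P_n|\bar z|=o_P(1)$. By Lemmas 2 and 4, $E\sup P_n|\bar u|\le C$, and rounding $u$ to $u^\delta$ costs at most $C\delta^{1/4}+o(1)$ in expected uniform $L_1(P_n)$ distance.

The rounded vectors lie in a space of dimension $N=O(n)$. By Lemma 4, a ball of radius $r$ in this space has $E\sup P_n|\bar u|\le Cr(1+\sqrt{N/n})$. Thus, to any fixed accuracy in $L_1(P_n)$ and in $\|\cdot\|$, we may replace $U_l$ by a subset of $e^{O(n)}$ rounded vectors.

The central parts $\bar w$ have $\rad\to0$. For $a=0$ this follows from Lemma 2(i), since $\log(1/\alpha_l)=o(\log n)$. For $a>0$ the same bound handles the masses below $q_1=(\log n)^2/\log p$. For the larger masses, note that $E\,\xi_jw_j(\xi_j)\ge cE|w_j(\xi_j)|$. Lemma 1 and (\ref{m}) then give
\[
\sum_jE|w_j(\xi_j)|\le C\sqrt{n/\log p},
\]
and Lemma 2(iii) gives $\rad\le C/\sqrt{\log n}$. By (\ref{varb}), we also have $E\sup P_n|\bar w|\le C$.

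By Lemma 1, the large part has $\sum_jp_j\le|\A|+C/\eta_l^2\le L$. So $V=Y/s-\bar w-\varphi$ for some $\varphi\in\mathcal L$. Replacing $\varphi$ by $[\varphi]_{B'}$ does not alter $[V]_B$ unless $|Y/s-\bar w|>B'-B$. Use Lemma 3 and contraction, and then let $B'\to\infty$. This shows that the class of all $[V]_B$ has $\rad\to0$.

Hence the $L_1(P_n)$ distances within this class are uniformly close to the $L_1(P)$ distances. By T6, a subset that is separated in $L_1(P)$ at a fixed scale has size $e^{o(n)}$. Finally, $\ell_M(V-\bar u)=\ell_M([V]_B-\bar u)$ unless $|\bar u|>B-C_M$, where $C_M$ depends only on $M$. Taking $B$ large, we may replace $\mathcal V_l$, to any fixed accuracy, by a nonrandom subset of size $e^{o(n)}$.

\emph{Step 2: the Gaussian problem.} Let $\mathcal K$ be the cone generated by the steps of masses $k/n$, $1\le k\le n\alpha$, on both sides of all inactive covariates. It contains the rounded vectors. By T5 and Gaussian concentration, its intersection with the unit ball has width $\{\sqrt\tau+o(1)\}\sqrt n$.

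Fix $V$, small numbers $\gamma_2\ll\gamma_1$, and a set $\mathcal E$ of at least $(1-\gamma_2)n$ rows. By rotation invariance, the direction of $V_{\mathcal E}$ may be taken to be that of one further Gaussian column. Apply T3 to the finitely many sets
\[
\{(y,u):\ y^2+\|u\|^2=1,\ u\in\mathcal K,\ \|u\|\le k\gamma_1\},\qquad1\le k\le\lceil1/\gamma_1\rceil .
\]
With probability at least $1-C\gamma_1^{-1}e^{-c\gamma_1^2n}$, all $u\in\mathcal K$ satisfy
\[
n^{-1/2}\|(V-\Gamma u)_{\mathcal E}\|\ge(1-C\gamma_1)\big(\|V_{\mathcal E}\|^2/n+\|u\|^2\big)^{1/2}-\sqrt\tau\,\|u\| .
\]
If $\gamma_2$ is small enough, this holds w.h.p.\ for all such $\mathcal E$ at once. Moreover $\|V_{\mathcal E}\|^2/n\ge E\min(V^2,K)-K\gamma_2-o_P(1)$.

Take for $\mathcal E$ the rows whose squared residual is at most $M$. If there are fewer than $(1-\gamma_2)n$ of them, the mean loss exceeds $\gamma_2M$. Choose $M$ so that this exceeds the supremum of $\Psi$, which is bounded. In either case, for suitable $\gamma_1$ and $\gamma_2$, the Gaussian mean loss is w.h.p.\ at least $\Psi(V,u)-\gamma/4$ for all rounded $u\in U_l$.

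\emph{Step 3: comparison.} Every pair $V\in\mathcal V_l$, $u\in U_l$ satisfies (\ref{cross}), even if the two come from different $f$. The first condition is Lemma 1. In the second, the large part contributes at most $C\eta_{l+1}/\eta_l^2=C\eta_l$. The central part contributes at most $C(\alpha_{l+1}/\alpha_l)^{1/2}$, because $\sup|w_j|\le\|w_j\|/\sqrt{\alpha_l}$ and $E|u_j|\le C\sqrt{\alpha_{l+1}}\|u_j\|$. The conditions pass to linear combinations.

Divide the finite subset of $U_l$ into a bounded number of pieces on which $\|u\|$ is nearly constant. On each piece, Lemma 5 and Step 2 bound the expected minimal loss below by $\Psi-\gamma/2$. This is uniform in $V$ and $l$, since the lemmas hold along arbitrary sequences. By the bounded differences inequality, the minimal loss is within $\gamma/4$ of its mean outside an event of probability $e^{-cn}$. A union bound over the $e^{o(n)}$ choices of $V$ and $l$, followed by Step 1, proves the lemma. \hfill$\square$

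\medskip
For Theorem 1(ii), fix $j,x,x'$ and $\gamma_0>0$. Call $f$ \emph{deviant} if
\[
|f_j(x)-f_j(x')-f_j^*(x)+f_j^*(x')|\ge\gamma_0 .
\]

\textbf{Lemma 7}. Let $\tau<1$. For every $\gamma>0$ there is an $M$ such that, w.h.p.,
\[
\inf_fP_n\min\{(Y-f)^2,M\}\ge(1-\tau)R_*-\gamma,
\]
where $f$ ranges over all additive functions with nondecreasing components. In Case I there are also $\gamma>0$ and $M$ such that the infimum over deviant $f$ is w.h.p.\ at least $(1-\tau)R_*+\gamma$.

\smallskip
\textbf{Proof:} \emph{Step 1: functions of large scale.} We may assume that $f$ is admissible. Let $s_0$ be a large constant. If $f/s_0\notin\mathcal B$, choose $s>s_0$ with $E\min\{(f/s)^2,1\}=1/100$. We have $f/s=Y/s-V+\bar u+\bar z$, so $E\min(V^2,1)+\|u\|^2\ge c$. Hence $\Psi\ge c(1-\sqrt\tau)^2$ for $K=1$.

By Lemma 6, a fixed positive fraction of the rows has $|Y-f|\ge cs$. The constants do not depend on $s_0$. For large $s_0$ and $M$, the truncated loss of every such $f$ thus exceeds $EY^2+1$.

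\emph{Step 2: the other functions.} If $f/s_0\in\mathcal B$, we use the inequality $\Psi\ge(1-\tau)E\min(V^2,K)$. Here $s_0V=Y-\tilde f$, where $\tilde f$ is admissible, has the same active components as $f$, and satisfies $\|\tilde f^{(1)}\|+b(\tilde f^{(1)})\le Cs_0$. Put
\[
R_0=\lim_{K\to\infty}\liminf_{n\to\infty}\inf_{\tilde f}E\min\{(Y-\tilde f)^2,K\}.
\]
By Lemma 6, it is enough to prove that $R_0\ge R_*$, with strict inequality when $\tilde f$ is restricted to be deviant. In Case II this holds because $\varepsilon$ is independent of $X$ and $\inf_cE\min\{(\varepsilon+c)^2,K\}\to\sigma^2$.

\emph{Step 3: the population problem in Case I.} Assume $R_0<\infty$. Along a subsequence, choose $\tilde f$ so that $Y-\tilde f$ converges in law to a variable with second moment at most $R_0$, and $b(\tilde f^{(1)})\to b$. Write $\tilde f=f_\A+S$, where $S$ is the sum of the inactive components, and let $|t|\le\sqrt3$.

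We claim that $S^{(1)}(\xi+tm)-S^{(1)}(\xi)\to bt$ in $L_2$. The mean converges by (\ref{shift}). For the variance, use T1 and the inequality $(y-y')^2\le2\big|y|y|-y'|y'|\big|$. Since $\tilde f_j^{(1)}|\tilde f_j^{(1)}|$ is monotone, the variance is $O(\max_jm_j\sqrt{\log n})=o(1)$.

The remainder $S-S^{(1)}$ lies in $\mathcal L$. By (\ref{br}), the shift $tm$ changes $[c+S-S^{(1)}]_B$ by $o_P(1)$, uniformly in $c$. Also $S^{(1)}(\xi)$ has bounded variance. Consequently, for every $B$ and uniformly in $c$ and $t$,
\begin{equation}\label{drift}
[c+S(\xi+tm)]_B-[c+S(\xi)+bt]_B\to0\quad\text{in probability.}
\end{equation}
Conditioning on $(X_\A,Y)$ shows that $Y-\tilde f$ has the same limit law as the difference of the independent variables $Y-f_\A-bg$ and $S(\xi)$. After moving a constant from one to the other, both are tight. Along a further subsequence, $f_\A$ converges pointwise to some $f_\infty\in\mathcal F$, and $S(\xi)$ converges in law to some $S_\infty$. Thus
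\[
R_0\ge\var(Y-f_\infty-bg)+\var S_\infty .
\]

Suppose that $\rho<\infty$, and let $x^\circ\ge m$ attain $\rho_n$. For $0<t<1$ we have $S(\xi+tx^\circ)\ge S(\xi+tm)$. The shift $tx^\circ$ has chi-square divergence $e^{t^2\rho_n}-1$. By (\ref{drift}) and the Cauchy--Schwarz inequality,
\[
E[S_\infty+bt]_B-E[S_\infty]_B\le\big\{(e^{t^2\rho}-1)\var S_\infty\big\}^{1/2}.
\]
Letting $B\to\infty$ and then $t\to0$ gives $b^2\le\rho\var S_\infty$. For every $\rho$, therefore, $R_0$ is at least the value of (\ref{R}) at $(f_\infty+c,b)$ for some constant $c$. This value is at least $R(\rho)$. If all $\tilde f$ are deviant, then so is $f_\infty$, and uniqueness of the minimizer makes the inequality strict. \hfill$\square$

\subsection*{The upper bound in the reference model}
\textbf{Lemma 8}. For every $\gamma>0$ there are a nonrandom additive function $f^\circ$ with nondecreasing components, a set $U$ of nondecreasing extreme vectors, and a random variable $F_n\ge0$ such that
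\[
EF_n\le(1-\tau)_+R_*+\gamma+o(1),
\]
\[
\min_{u\in U}\{P_n(Y-f^\circ-\bar u)^2\}^{1/2}\le F_n^{1/2}+\gamma\quad\text{w.h.p.}
\]
The inactive part of $f^\circ$ is a linear function $w^TX$, with $\|w\|$ and $w^Tm$ bounded. Each $u\in U$ has $\|u_j\|\le\log n/\sqrt n$. Its steps lie on a common grid of $O(\log n)$ masses in $[(\log n)^8/(2n),\alpha]$.

\smallskip
\textbf{Proof:} In Case II take $f^\circ=\mu$. In Case I, the optimality conditions for $x^\circ$ give $\Sigma_I^{-1}x^\circ\ge0$ and $m^T\Sigma_I^{-1}x^\circ=\rho_n$. Take $w=b^*\Sigma_I^{-1}x^\circ/\rho_n$, or $w=0$ if $b^*=0$, and put $f^\circ=f^*+w^TX$. Then $w^TX$ is $b^*g$ plus an independent centred normal variable of variance $b^{*2}/\rho_n$.

In both cases $(Y-f^\circ)^2$ is uniformly integrable and its mean tends to $R_*$. Put $V=[Y-f^\circ]_B$ with $B$ large, and $F_n=\min_{u\in U}P_n(V-\bar u)^2$. This gives the second inequality. If $\tau=0$, take $U=\{0\}$.

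Otherwise fix $\tau'<\min(\tau,1)$. From the cone $\mathcal K$ in Lemma 6, remove the masses below $(\log n)^8/n$ and round the others. By Lemma 2, for small $\delta$ the resulting cone $\mathcal K'$ has width at least $(\sqrt{\tau'}+c)\sqrt n$ within the unit ball. Let $r^2=\tau'EV^2/(1-\tau')$ and
\[
\Theta=\{u\in\mathcal K':\ \|u\|\le r,\ \max_j\|u_j\|\le\log n/\sqrt n\}.
\]
Let $\Pi h$ be the projection of $h$ on $\mathcal K'$. W.h.p., $\|\Pi h\|\ge\sqrt{\tau'n}$. Since $\mathcal K'$ is a product of cones of dimension $O(\log n)$, all blocks of $\Pi h$ have norm $O(\sqrt{\log n})$ w.h.p. Hence $r\Pi h/\|\Pi h\|\in\Theta$. Inserting this point in T4 gives
\[
n^{-1/2}\min_{u\in\Theta}\|V-\Gamma u\|\le(EV^2+r^2)^{1/2}-r\sqrt{\tau'}+o_P(1)=\{(1-\tau')EV^2\}^{1/2}+o_P(1).
\]
Let $U$ be a sufficiently fine net of $\Theta$ that contains $0$. It has $e^{O(n)}$ points and $\|\Gamma\|=O(\sqrt n)$ w.h.p., so the same bound holds on $U$ up to an arbitrarily small error. The minimum is at most $B$, so the bound also holds in mean square.

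On $\Theta$ we have $\sup|u_j|\le\sqrt2(\log n)^{-3}$. The variable $Y-f^\circ$ satisfies (\ref{cross}), by the Cauchy--Schwarz inequality and because $EX_j^21\{q(X_j)\le\alpha\}\to0$ uniformly in $j$. It is tight, so (\ref{fac}) also holds for its clipped version $V$. Lemma 5 with the square loss, and a choice of $\tau'$ close to $\min(\tau,1)$, complete the proof. \hfill$\square$

\subsection*{Proofs of the theorems}
We use one elementary fact. Suppose that $\RSS/n\ge r-o_P(1)$ for some $r\ge0$. Suppose also that for every $\gamma>0$ we have $(\RSS/n)^{1/2}\le F_n^{1/2}+\gamma$ w.h.p., with $EF_n\le r+\gamma+o(1)$. Then $\RSS/n\to r$ in probability. This follows from Markov's inequality applied to $(F_n^{1/2}-\sqrt r+2\gamma)_+$.

\medskip
\textbf{Proof of Theorem 1:} \emph{Step 1: the law of the screened data.} The vector $(\sqrt nT_j)_{j\notin\A}$ has the law of $(X_j)_{j\notin\A}$ and is independent of the active covariates and the responses. A union bound gives the first inequality in (\ref{m}) w.h.p. If $a>0$, the number of inactive $j$ with $nT_j^2>\log p$ has mean at least $p^{1/3}\gg d$. By T1, its variance is at most $\Lambda$ times its mean. This gives the second inequality.

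For $j\in\A$ we have $T_j\to\cov(X_j,g)\ne0$ in probability. So, w.h.p., the list consists of $\A$, with the directions of $\mathcal F$, and the $d-|\A|$ leading inactive covariates. We analyse this latter list.

Condition on the inactive $T_j$, and change signs so that all directions are increasing. Since $R$ is continuous on $[0,\infty]$, it is enough to treat nonrandom sequences that satisfy (\ref{m}) and $\rho_n\to\rho$. Let $\Xi$ have independent $N(0,\Sigma_I)$ rows, independent of the active covariates and the responses, and let $\mathbf g=(g_1,\dots,g_n)^T$. The retained inactive columns, and their counterparts in the reference model, can be represented as
\begin{equation}\label{coup}
\hat gm^T+(I_n-\hat g\hat g^T/n)\Xi\qquad\text{and}\qquad\mathbf gm^T+\Xi .
\end{equation}
Here $\max_i|\hat g_i-g_i|=O_P(n^{-1/2})$ and $|\hat g_i|\le\sqrt3$.

\emph{Step 2: the lower bound.} The two laws in (\ref{coup}) are mutually singular. As in Diaconis and Freedman (1987), they become comparable when some rows are left out. Keep the first $n'=\lfloor(1-\gamma)n\rfloor$ rows, and put $\kappa_n=n^{-1}\sum_{i>n'}\hat g_i^2$, which tends to $\gamma$ in probability. Condition on the active covariates and the responses. On the kept rows, the Kullback--Leibler divergence of the first law from the second is at most
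\[
\frac d2(\kappa_n-1-\log\kappa_n)+\frac12\|\hat g-\mathbf g\|^2\,m^T\Sigma_I^{-1}m=O_P(d)=o_P(n).
\]
Consider $\inf_fn^{-1}\sum_{i\le n'}\min[\{Y_i-f(X_i)\}^2,M]$, taken over all $f$ or over deviant $f$. Changing one row alters it by at most $M/n$. In the reference model, a fixed deviation from its conditional mean therefore has probability at most $e^{-cn}$. By the entropy inequality, an event of this probability has probability $o(1)$ under any law at divergence $o(n)$.

Leaving out the rows costs at most $M\gamma+o(1)$, and $\gamma$ can be chosen after $M$. Both conclusions of Lemma 7 thus hold for the screened data. In particular, $\RSS/n\ge(1-\tau)_+R(\rho)-o_P(1)$.

\emph{Step 3: the upper bound.} We show that the functions in Lemma 8 take nearly the same values on the two matrices in (\ref{coup}). In row $i$, the linear part changes by
\[
(\hat g_i-g_i)w^Tm-\hat g_i\,\hat g^T\Xi w/n,
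\]
which is $o_P(1)$ uniformly in $i$.

W.h.p., all corresponding entries of the two matrices differ by at most $\log n/\sqrt n$. Take a grid point of mass $q$. In one row of the reference model, the expected number of entries within this distance of the point is at most $Cq\sqrt{n\log n}$. Apply T1 given $g$, and take a union bound over the rows and grid points. W.h.p., all these counts are at most $C(q\sqrt{n\log n}+\log n)$. A jump of $u_j$ at the grid point has height at most $\log n/\sqrt{nq}$. So, uniformly in the row and in $u\in U$, the change in $\bar u$ is at most
\[
C\sum_q\Big\{(\log n)^{3/2}\sqrt q+\frac{(\log n)^2}{\sqrt{nq}}\Big\}=O(1/\log n).
\]
Thus Lemma 8 holds for the screened data, and the elementary fact above gives (i). For $\tau<1$, Step 2 shows that w.h.p.\ every deviant function has a mean squared residual exceeding $(1-\tau)R(\rho)$ by a fixed amount. Hence no minimizer is deviant, which proves (ii). \hfill$\square$

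\medskip
\textbf{Proof of Theorem 2:} Increasing transformations of the covariates do not change the fit, so we are in Case II. Lemmas 7 and 8 give $\RSS/n\to(1-\tau)_+\sigma^2$.

Regard $\mu$, $\varepsilon$ and $\hat f$ as vectors in $\mathbb R^n$, and let $r$ be the residual vector. Let $D(t)$ be the mean squared residual when the response is $t\mu+\varepsilon$. It is convex, and $D'(1)=2\langle r,\mu\rangle/n$. The first part shows that $D(1/2)$, $D(1)$ and $D(2)$ have the same limit, so $\langle r,\mu\rangle=o_P(n)$. Since $\hat f$ is a projection on a cone, $\langle r,\hat f\rangle=0$. Therefore
\[
\|\hat f-\mu\|^2=\|\varepsilon\|^2-\RSS+2\langle r,\mu\rangle=n\sigma^2\min(\tau,1)+o_P(n),
\]
which completes the proof. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3.

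Bacchetti, P. (1989). Additive isotonic models. \emph{J. Amer. Statist. Assoc.} 84.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280.

Chen, Z., Fan, J. and Li, R. (2018). Error variance estimation in ultrahigh-dimensional additive models. \emph{J. Amer. Statist. Assoc.} 113.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23.

Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. \emph{J. Amer. Statist. Assoc.} 106.

Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. \emph{J. R. Statist. Soc. B} 74.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Statist. Soc. B} 70.

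Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. \emph{Ann. Statist.} 46.

Fang, Z. and Meinshausen, N. (2012). LASSO isotone for high-dimensional additive isotonic regression. \emph{J. Comput. Graph. Statist.} 21.

Freedman, D. A. (1983). A note on screening regression equations. \emph{Amer. Statist.} 37.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. \emph{Lecture Notes in Math.} 1317.

Guntuboyina, A. and Sen, B. (2018). Nonparametric shape-restricted regression. \emph{Statist. Sci.} 33.

Han, Q. and Wellner, J. A. (2018). Robustness of shape-restricted regression estimators: an envelope perspective. arXiv:1805.02542.

Kazemi, M., Shahsavani, D. and Arashi, M. (2017). A sure independence screening procedure for ultra-high dimensional partially linear additive models. arXiv preprint.

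Mammen, E. and Yu, K. (2007). Additive isotone regression. arXiv:0709.0888.

Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. \emph{Conference on Learning Theory}.

Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12.

Oymak, S. and Tropp, J. A. (2018). Universality laws for randomized dimension reduction, with applications. \emph{Inf. Inference} 7.

Ren, H. (2026). Statistical inference for additive monotone models under the fixed lattice design. arXiv:2609.08448.

Soloff, J. A., Guntuboyina, A. and Pitman, J. (2019). Distribution-free properties of isotonic regression. \emph{Electron. J. Statist.} 13.

Talagrand, M. (2021). \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed. Springer.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{Conference on Learning Theory}.

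Zhang, J., Liu, Y. and Wu, Y. (2017). Correlation rank screening for ultrahigh-dimensional survival data. \emph{Comput. Statist. Data Anal.} 108.

}

\end{document}
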